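\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\AR{{\mathbb A}}
\def\BR{{\mathbb B}}
\def\KR{{\mathcal K}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Locally prescribed controllers and\\ the limits of matrix inequality tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three matrix inequalities, involving one intermediate gain, are known to guarantee that a global control Lyapunov function can be used to stabilize a nonlinear system with a prescribed local gain. We determine the limits of this test and of its extension to $N$ intermediate gains. We assume that the first order approximation is controllable, with $n$ states and $p$ independent inputs, and that the quadratic part of the given function is a control Lyapunov function for it. We show that exactly $\min\{n,(N+1)p\}$ closed-loop poles can be made arbitrarily fast. In particular, the original test allows arbitrary decay rates if and only if $n\le 2p$. Every stabilizing gain passes the test when $N=2\lceil n/p\rceil-1$, and two-input examples show that this number is optimal for each value of $\lceil n/p\rceil$. Finally, when the number of inputs is part of the data, deciding the original three inequalities is strongly NP-hard.
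\end{abstract}

\section{Introduction}

Lyapunov designs for nonlinear systems provide global stability but say little about performance. Linear designs, such as LQ control, provide performance but only near the equilibrium. One would therefore like a globally stabilizing control law whose first order approximation is a gain chosen beforehand.

This has been achieved for strict feedback systems in \cite{Pan} and for classes of feedforward systems in \cite{Forwarding}. When no such structure is available, one can unite a local and a global control Lyapunov function as in \cite{AndrieuPrieur} (see also \cite{Grammatico}). Benachour, Stein Shiromoto and Andrieu express this approach in \cite[Theorem~3]{Source} as three matrix inequalities. These ask for an intermediate gain which shares a Lyapunov matrix with the prescribed gain, and which also decreases the quadratic part of the global function. It is pointed out in \cite{Source} that the inequalities are not linear and that they have a conservative linear relaxation (see \cite{APTA,Sahnoun} for conditions in LMI form).

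This raises three questions. Which local behaviors can the test certify? How much is gained by inserting more intermediate gains? Is there an efficient exact test? The set of stabilizing gains is known to be connected (see \cite{Bu}), but this gives no uniform bound on the number of gains to insert. NP-hardness is known for general bilinear matrix inequalities \cite{Toker}, for stabilization with bounded gains \cite{Blondel} and, recently, for static output feedback \cite{Ahmadi,Lofberg}. These results do not cover the present inequalities, in which the unknowns are a full state feedback and a full Lyapunov matrix. To our knowledge, the three questions have not been answered before.

In Section~\ref{SecProblem} we introduce the test with $N$ intermediate gains, and our standing assumptions. In Section~\ref{SecTools} we study what a single step of the test can do. In Section~\ref{SecPoles} we count exactly the poles that can be made fast. In Section~\ref{SecGains} we show that $2\lceil n/p\rceil-1$ gains always suffice and give examples which need all of them. Section~\ref{SecHard} contains the hardness result, and Section~\ref{SecLQ} an illustration with LQ controllers.

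\section{Prescribed local behavior and chains of gains}\label{SecProblem}

Consider the input affine system
\begin{equation}\label{eqSyst}
\dot\chi=a(\chi)+b(\chi)u\ ,\qquad \chi\in\RR^n,\ u\in\RR^p,
\end{equation}
where $a$ and $b$ are $C^1$ and $a(0)=0$. Let $\AR=\frac{\partial a}{\partial\chi}(0)$ and $\BR=b(0)$. For a gain $K$ in $\RR^{p\times n}$ we write $M_K=\AR+\BR K$, and we call $K$ stabilizing if $M_K$ is Hurwitz. A prime denotes the transpose and a star the conjugate transpose. The problem of \cite{Source} is the following.

\medskip
\noindent\textbf{Stabilization with prescribed local behavior:} Given a stabilizing gain $K_o$, find a locally Lipschitz control law $\alpha_o$, differentiable at $0$ with derivative $K_o$, which makes the origin of \eqref{eqSyst} globally asymptotically stable.

\medskip
We say that $P$ is a \emph{Lyapunov matrix of} $K$ if $P>0$ and $M_K'P+PM_K<0$. A \emph{control Lyapunov matrix} is a Lyapunov matrix of some gain. Two gains are \emph{linked} if they have a Lyapunov matrix in common. This matrix is then a Lyapunov matrix of all their convex combinations.

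\begin{assumption}\label{Ass}
The pair $(\AR,\BR)$ is controllable, $\BR$ has rank $p$, and $P_\infty$ is a control Lyapunov matrix.
\end{assumption}

For $N\ge0$, let $\KR_N$ be the set of gains $K_o$ for which there are gains $K_0=K_o,K_1,\dots,K_N$ and positive definite matrices $P_1,\dots,P_N$ satisfying
\begin{equation}\label{eqChain}
\begin{aligned}
M_{K_{j-1}}'P_j+P_jM_{K_{j-1}}&<0\ ,\qquad j=1,\dots,N,\\
M_{K_j}'P_j+P_jM_{K_j}&<0\ ,\qquad j=1,\dots,N,\\
M_{K_N}'P_\infty+P_\infty M_{K_N}&<0\ .
\end{aligned}
\end{equation}
In other words, consecutive gains are linked and $P_\infty$ is a Lyapunov matrix of the last one. The condition of \cite[Theorem~3]{Source} is $K_o\in\KR_1$. Since a gain can be repeated, the sets $\KR_N$ increase with $N$. Without the last part of Assumption~\ref{Ass} they would all be empty.

The longer chains are also sufficient conditions. This is only an iteration of the uniting idea of \cite{AndrieuPrieur,Source}, and we include it for completeness.

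\begin{proposition}\label{PropSuff}
Let $V_\infty$ be a $C^2$, proper, positive definite function such that $L_aV_\infty(\chi)<0$ whenever $\chi\ne0$ and $L_bV_\infty(\chi)=0$. Let $2P_\infty$ be its Hessian at $0$, and let Assumption~\ref{Ass} hold. If $K_o\in\KR_N$ for some $N$, then the problem above has a solution.
\end{proposition}

\begin{proof}
The case $N=0$ is the implication $2)\Rightarrow1)$ of \cite[Theorem~1]{Source}. It remains to pass from a solution $\alpha$ for a gain $K$ to a solution for a gain $\tilde K$ which shares a Lyapunov matrix $P$ with $K$. As $\BR$ is injective, $\alpha(0)=0$. Take
\[
u=\alpha(\chi)+\varrho(\chi)(\tilde K-K)\chi\ ,
\]
where $\varrho$ is smooth, has values in $[0,1]$ and equals $1$ near $0$. The closed loop is $(1-\varrho)M_K\chi+\varrho M_{\tilde K}\chi+o(|\chi|)$, uniformly in the choice of $\varrho$. Hence $\chi'P\chi$ decays exponentially in an ellipsoid $\{\chi'P\chi\le c\}$ which does not depend on $\varrho$. Choose $\varrho$ supported inside this ellipsoid. A solution starting outside follows the former closed loop until it reaches the ellipsoid, and then converges to $0$.
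\end{proof}

The rest of the paper concerns the inequalities \eqref{eqChain} only. They depend on $(\AR,\BR)$ through the family of matrices $M_K$ alone. We may therefore change state and input coordinates, apply a preliminary feedback, and delete redundant columns of an input matrix.

\section{What a single link can do}\label{SecTools}

\subsection{A bound on the phase}

For a stabilizing gain $K$ and $\omega>0$, define
\begin{equation}\label{eqPhase}
\phi_K(\omega)=\sum_\lambda\arg\left(1-\frac{i\omega}{\lambda}\right),
\end{equation}
where $\lambda$ runs over the eigenvalues of $M_K$, with multiplicity. Each number $1-i\omega/\lambda$ has positive imaginary part, and its argument is taken in $(0,\pi)$. Thus $\phi_K(\omega)$ is an argument of $\det(i\omega I-M_K)$ which depends continuously on $K$.

For $p=1$, the next lemma is the necessity of the circle criterion for a common quadratic Lyapunov function (see \cite{Shorten}). The case $\theta=0$ in the proof is the standard observation, also used there, that the product of two matrices with a common Lyapunov matrix has no negative eigenvalue.

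\begin{lemma}\label{LemPhase}
If $K$ and $\tilde K$ are linked, then $|\phi_{\tilde K}(\omega)-\phi_K(\omega)|<p\pi/2$ for all $\omega>0$.
\end{lemma}

\begin{proof}
Let $P$ be a common Lyapunov matrix, and write $M=M_K$ and $\tilde M=M_{\tilde K}$. Since $\tilde M-M$ has rank at most $p$, the real polynomial
\[
h(z)=\det\big(\omega^2I+\tilde MM+z\,\omega(\tilde M-M)\big)
\]
has degree at most $p$.

We claim that $h(i\theta)\ne0$ for $-1\le\theta\le1$. Let $x\in\CC^n$ be in the kernel of the corresponding matrix, and put $y=Mx+i\theta\omega x$. Then $\tilde My=-\omega^2x+i\theta\omega Mx$, so that
\[
\re(y^*P\tilde My)=-(1-\theta^2)\,\omega^2\re(x^*PMx)\ge0\ .
\]
This forces $y=0$, and then $x=0$ because $M$ is Hurwitz. The claim follows.

Let $\vartheta$ be the variation of $\arg h$ along the segment from $0$ to $i$. As $h$ is real, the variation from $-i$ to $i$ is $2\vartheta$. Each root of $h$ sees this last segment under an angle less than $\pi$. Hence $|\vartheta|<p\pi/2$.

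Now move $\tilde K$ to $K$ along a straight line. The claim holds throughout, so $\vartheta$ varies continuously and $h(0)$ keeps its sign. At $\tilde K=K$, the polynomial $h$ is a positive constant. Moreover, we always have
\[
h(i)=\det(i\omega I-\tilde M)\,\overline{\det(i\omega I-M)}\ .
\]
So $\vartheta$ and $\phi_{\tilde K}(\omega)-\phi_K(\omega)$ are continuous along the line, agree modulo $2\pi$, and both vanish at $\tilde K=K$. They are therefore equal.
\end{proof}

\subsection{Assignment of an invariant subspace}

We call a subspace $S$ of $\RR^n$ \emph{transverse} if
\[
\dim(S+\ran\BR)=\min\{n,\dim S+p\}\ .
\]
The next lemma combines eigenvector assignment, as in \cite{Moore}, with the projection lemma of \cite{Gahinet}. The latter states that, for a symmetric matrix $\Psi$, there is $X$ with $\Psi+U'XV+V'X'U<0$ if and only if $\Psi$ is negative definite on $\ker U$ and on $\ker V$.

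\begin{lemma}\label{LemAssign}
Let $(\AR,\BR)$ be controllable with $\BR$ of rank $p$, and let $P,\tilde P$ be control Lyapunov matrices.
\begin{enumerate}
\item Let $\Lambda$ be a self-conjugate set of $m\le p$ distinct points of the open left half plane. Then $P$ is a Lyapunov matrix of a gain $K$ such that $M_K$ has a transverse invariant subspace of dimension $m$ on which its spectrum is $\Lambda$.
\item There are gains $K$ and $\tilde K$, with Lyapunov matrices $P$ and $\tilde P$ respectively, which coincide on a transverse $M_K$-invariant subspace of dimension $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Brunovsk\'y normal form, we may assume that the pair consists of $p$ chains of integrators, of lengths $\kappa_1,\dots,\kappa_p\ge1$. The space $E_\lambda$ of complex vectors $x$ with $(\lambda I-\AR)x\in\ran\BR$ has dimension $p$. Its elements are
\[
x(\lambda,c)=\big(c_k\,(1,\lambda,\dots,\lambda^{\kappa_k-1})\big)_{k=1,\dots,p}\ ,\qquad c\in\CC^p.
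\]
Given a self-conjugate set $\{\lambda_1,\dots,\lambda_m\}$, we consider families $x_j=x(\lambda_j,c^j)$ in which conjugate eigenvalues have conjugate vectors. In particular, $x_j$ is real when $\lambda_j$ is real. Suppose that such a family satisfies
\begin{equation}\label{eqGram}
\big[(\bar\lambda_j+\lambda_l)\,x_j^*Px_l\big]_{j,l=1}^m<0\ .
\end{equation}

\emph{Construction of the gain.} By \eqref{eqGram}, the $x_j$ are independent. The real vectors in their span form a subspace $S$ of dimension $m$. There is a real gain $K_S$, uniquely determined on $S$, with $M_{K_S}x_j=\lambda_jx_j$. The matrix $\Psi=M_{K_S}'P+PM_{K_S}$ is negative definite on $S$ by \eqref{eqGram}. Its quadratic form on $\ker\BR'P$ does not depend on the gain, so it is negative definite there too. Apply the projection lemma with $U=\BR'P$ and $\ker V=S$. The gain $K=K_S+XV$ equals $K_S$ on $S$ and has the Lyapunov matrix $P$.

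\emph{Transversality.} Reducing modulo $\ran\BR$ deletes the last coordinate of each chain. Let $r=\min\{m,n-p\}$. Distribute $r$ of the indices $j$ among the chains, giving at most $\kappa_k-1$ of them to chain $k$, and let $c^j$ be the corresponding basis vector of $\CC^p$. By the Vandermonde determinant, these $r$ vectors $x_j$ are independent modulo $\ran\BR$. So one of the $r\times r$ minors expressing this independence is a nonzero polynomial in $(c^1,\dots,c^m)$. The tuples with the required conjugation symmetry form a real form of $\CC^{pm}$, hence this minor is nonzero on a dense subset of them. Since \eqref{eqGram} is an open condition, an arbitrarily small change of the $c^j$ preserves it and makes $S$ transverse.

It remains to obtain \eqref{eqGram} in the two cases.

\emph{Item 1.} It suffices to choose nonzero $x_j$ which are pairwise orthogonal for $x^*Py$. Suppose that a self-conjugate family of $l$ vectors has been chosen, and let $\lambda$ be a remaining point. The vectors of $E_\lambda$ orthogonal to the family form a space of dimension at least $p-l$. If $\lambda$ is real, this space is nonzero and invariant under conjugation, so it contains a nonzero real vector. If $\lambda$ is not real, then $l\le p-2$, so the space contains a nonzero solution of the quadratic equation $x'Px=0$. We use $x$ for $\lambda$ and $\bar x$ for $\bar\lambda$. These two vectors are orthogonal to each other and to the previous ones.

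\emph{Item 2.} Let $c^1,\dots,c^p$ be the standard basis. If all $\lambda_j$ equal $-1$, the matrix in \eqref{eqGram} is $-2$ times the Gram matrix of independent vectors. Hence \eqref{eqGram} holds for both $P$ and $\tilde P$ when the $\lambda_j$ are distinct real numbers close to $-1$. We make $S$ transverse, and then construct the two gains from the same $K_S$.
\end{proof}

\subsection{Passing to the quotient}

Let $K$ be stabilizing and let $S\ne\RR^n$ be a transverse $M_K$-invariant subspace of dimension $m$. Let $\Pi:\RR^n\to\RR^n/S$ be the projection, let $\bar\AR$ be the map induced by $M_K$, and let $\bar\BR=\Pi\BR$. The gains which equal $K$ on $S$ are the \emph{lifts} $K+\bar K\Pi$ of the gains $\bar K$ of $(\bar\AR,\bar\BR)$. In particular, $K$ is the lift of $0$.

\begin{lemma}\label{LemQuot}
If $(\AR,\BR)$ is controllable, then so is $(\bar\AR,\bar\BR)$. The rank of $\bar\BR$ is $\min\{p,n-m\}$. Linked gains of the quotient have linked lifts.
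\end{lemma}

\begin{proof}
Controllability is preserved by feedback and by quotients. The rank of $\bar\BR$ is $\dim(S+\ran\BR)-m$. In a basis adapted to $S$, the closed-loop matrix of a lift is
\[
\begin{bmatrix}M_S&*\\0&\bar\AR+\bar\BR\bar K\end{bmatrix},
\]
where $M_S$ is Hurwitz and does not depend on $\bar K$. Take $P_S>0$ with $M_S'P_S+P_SM_S<0$. If $\bar P$ is a Lyapunov matrix of two gains of the quotient, a Schur complement shows that $\diag(\eps P_S,\bar P)$ is a Lyapunov matrix of both lifts for small $\eps>0$.
\end{proof}

\section{The poles that can be prescribed}\label{SecPoles}

Lemma~\ref{LemPhase} and Lemma~\ref{LemAssign} give matching bounds. Each link is worth exactly $p$ poles, whatever the controllability indices and whatever $P_\infty$.

\begin{theorem}[Number of assignable poles]\label{ThPoles}
Let Assumption~\ref{Ass} hold.
\begin{enumerate}
\item There is $\rho>0$, depending only on $(\AR,\BR,P_\infty)$, such that for every $N\ge0$ and every $K_o\in\KR_N$, the matrix $M_{K_o}$ has at most $(N+1)p$ eigenvalues of modulus larger than $\rho$, counted with multiplicity.
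\item Let $\Lambda$ be a set of at most $n$ distinct points of the open left half plane which can be split into $N+1$ self-conjugate subsets of at most $p$ points each. Then there is $K_o\in\KR_N$ such that every point of $\Lambda$ is an eigenvalue of $M_{K_o}$.
\end{enumerate}
In particular, $\KR_N$ contains gains with arbitrarily large decay rate if and only if $N\ge\lceil n/p\rceil-1$.
\end{theorem}

\begin{proof}
\emph{Item 1.} In \eqref{eqPhase}, a real eigenvalue contributes less than $\pi/2$. A conjugate pair contributes the argument of
\[
1-\frac{\omega^2}{|\lambda|^2}+2i\omega\frac{|\re\lambda|}{|\lambda|^2}\ ,
\]
which is less than $\pi$. These contributions tend to $\pi/2$ and $\pi$ as $\omega\to\infty$. Fix a gain $K_\infty$ with Lyapunov matrix $P_\infty$, and fix $\omega$ such that $\phi_{K_\infty}(\omega)\ge n\pi/2-\pi/4$. Let $\rho=\omega/\sin\frac{\pi}{4n}$.

Suppose that $K_o\in\KR_N$ has $m$ closed-loop eigenvalues of modulus larger than $\rho$. Each of them contributes at most $\arcsin(\omega/\rho)=\frac{\pi}{4n}$. Hence
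\[
\phi_{K_o}(\omega)\le(n-m)\frac\pi2+\frac\pi4\ .
\]
The sequence $K_0,\dots,K_N,K_\infty$ has $N+1$ links, so Lemma~\ref{LemPhase} gives
\begin{equation}\label{eqNec}
|\phi_{K_\infty}(\omega)-\phi_{K_o}(\omega)|<(N+1)\frac{p\pi}2\ .
\end{equation}
It follows that $m-1<(N+1)p$, that is, $m\le(N+1)p$.

\emph{Item 2.} We argue by induction on $N$, for all pairs and all control Lyapunov matrices at once. Let $\Lambda_0,\dots,\Lambda_N$ be the subsets. Item~1 of Lemma~\ref{LemAssign} gives a gain $K_N$ with Lyapunov matrix $P_\infty$, and a transverse invariant subspace $S$ with spectrum $\Lambda_N$. If the other subsets are empty, in particular if $N=0$, we take $K_o=K_N$.

Otherwise, pass to the quotient by $S$, which has dimension $\bar n=n-|\Lambda_N|$. The remaining subsets have at most $\bar n$ points in total. So each has at most $\min\{p,\bar n\}$ points, and this is the rank of $\bar\BR$. Let $\bar P$ be a Lyapunov matrix of the quotient gain $0$. The induction hypothesis, with $\bar P$ in place of $P_\infty$, gives consecutively linked gains $\bar K_0,\dots,\bar K_{N-1},0$, the first of which assigns $\Lambda\setminus\Lambda_N$. By Lemma~\ref{LemQuot}, their lifts form the required chain.

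The last assertion follows from Item~1, and from Item~2 applied to $n$ distinct negative real numbers.
\end{proof}

Note that for $N=1$ the theorem describes the test of \cite{Source}. If $n>2p$, then for any fixed global control Lyapunov function, every gain accepted by this test leaves at least $n-2p$ poles in a fixed disc. This is a limit of the three inequalities themselves, and not of a relaxation used to solve them.

\section{The gains that can be prescribed}\label{SecGains}

\subsection{A number of gains which always suffices}

With several inputs, a gain is not determined by its poles. Reaching a given gain costs at most about twice as many links as reaching fast poles.

\begin{theorem}[Upper bound]\label{ThUpper}
Let Assumption~\ref{Ass} hold and let $\nu=\lceil n/p\rceil$. Then $\KR_{2\nu-1}$ is the set of all stabilizing gains.
\end{theorem}

\begin{proof}
We prove the following statement by induction on $\nu$. For any control Lyapunov matrices $P$ and $\tilde P$, there are $2\nu-1$ consecutively linked gains such that $P$ is a Lyapunov matrix of the first and $\tilde P$ of the last. The theorem follows by taking $\tilde P=P_\infty$ and, for $P$, a Lyapunov matrix of $K_o$.

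Let $K$, $\tilde K$ and $S$ be given by Item~2 of Lemma~\ref{LemAssign}. If $\nu=1$, then $S=\RR^n$, so $K=\tilde K$ and this single gain suffices.

If $\nu>1$, the quotient by $S$ has $n-p$ states and $\min\{p,n-p\}$ independent inputs. The ratio of these numbers, rounded up, is $\nu-1$. The gains $K$ and $\tilde K$ are lifts of two stabilizing gains of the quotient. Choose a Lyapunov matrix of each of these, and apply the induction hypothesis. We obtain $2\nu-3$ gains, the first and last of which are linked to these two quotient gains respectively. By Lemma~\ref{LemQuot}, their lifts, preceded by $K$ and followed by $\tilde K$, form the required chain.
\end{proof}

Note that the bound does not involve the stability margin of $K_o$, the size of $K_o$, or the conditioning of $P_\infty$.

\subsection{An example which needs all of them}

The factor two between Theorems~\ref{ThPoles} and~\ref{ThUpper} cannot be removed. With two inputs there is a second obstruction, which is read on the positive real axis and is not visible on the poles.

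\begin{theorem}[Optimality]\label{ThSharp}
Let $\nu\ge1$ and consider the system $y_1^{(\nu)}=u_1$, $y_2^{(\nu)}=u_2$, for which $n=2\nu$ and $p=2$. There are two gains $K_o$ and $K_\infty$, both placing all the poles at $-1$, such that $K_o\notin\KR_{2\nu-2}$ whenever $P_\infty$ is a Lyapunov matrix of $K_\infty$.
\end{theorem}

\begin{proof}
The closed loop with a gain $K$ can be written $D_K(\frac d{dt})y=0$. The map $K\mapsto D_K$ is an affine bijection onto the real $2\times2$ polynomial matrices with leading term $s^\nu I$, and $\det D_K$ is the characteristic polynomial of $M_K$. We view the first column of $D_K$ as the monic complex polynomial
\[
\gamma_K(s)=(D_K)_{11}(s)+i\,(D_K)_{21}(s)\ .
\]
If $K$ is stabilizing, then $\gamma_K$ does not vanish on $[0,\infty)$. Let $\psi(K)$ be the value at $s=0$ of its continuous argument on this half line, normalized to tend to $0$ at infinity.

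If $K$ and $\tilde K$ are linked, all their convex combinations are stabilizing. So for $s\ge0$ the ratio $\gamma_{\tilde K}(s)/\gamma_K(s)$ avoids $(-\infty,0]$. This ratio tends to $1$ at infinity, and therefore
\begin{equation}\label{eqTurn}
|\psi(\tilde K)-\psi(K)|<\pi\ .
\end{equation}

Let $\theta=\pi-\frac\pi{2\nu}$ and write $(s+e^{i\theta})^\nu=f_1(s)+if_2(s)$ with real polynomials. Then $f_1$ is monic of degree $\nu$, and $\deg f_2<\nu$. These polynomials are coprime, because a common root would equal both $-e^{i\theta}$ and $-e^{-i\theta}$. So there are real polynomials $g_1,g_2$ with
\[
f_1g_2-f_2g_1=(s+1)^{2\nu},\qquad \deg g_1<\nu\ .
\]
Comparing degrees shows that $g_2$ is monic of degree $\nu$. Define the two gains by
\[
D_{K_o}=\begin{bmatrix}f_1&g_1\\f_2&g_2\end{bmatrix},\qquad
D_{K_\infty}=\begin{bmatrix}f_1&-g_1\\-f_2&g_2\end{bmatrix}.
\]
Both determinants are $(s+1)^{2\nu}$. Moreover $\psi(K_o)=\nu\theta$ and $\psi(K_\infty)=-\nu\theta$. If $K_o\in\KR_N$, then $N+1$ links join $K_o$ to $K_\infty$, and \eqref{eqTurn} gives
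\[
(2\nu-1)\pi=2\nu\theta<(N+1)\pi\ .
\]
Hence $N\ge2\nu-1$.
\end{proof}

Note that this proof uses only the stability of the segments between consecutive gains. The same number of gains is therefore needed if consecutive gains are allowed to share any $C^1$ strict Lyapunov function, quadratic or not. Note also that a generic pair with two inputs and $2\nu$ states is feedback equivalent to this example.

\section{Complexity of the three inequalities}\label{SecHard}

We return to the case $N=1$. With a single input, the bilinearity can be removed exactly by the classical circle criterion. Indeed, let $F=K_1-K_o$. If the two gains are linked, Lemma~\ref{LemPhase} shows that $1-F(i\omega I-M_{K_o})^{-1}\BR$ has positive real part for all real $\omega$. The Kalman--Yakubovich--Popov lemma then gives $P>0$ with
\[
\begin{bmatrix}M_{K_o}'P+PM_{K_o}&P\BR+F'\\ \BR'P+F&-2\end{bmatrix}<0\ .
\]
Conversely, evaluating this matrix on the vectors $(\chi,0)$ and $(\chi,F\chi)$ shows that $P$ is a Lyapunov matrix of both gains. This inequality is linear in $(P,K_1)$, and so is the last line of \eqref{eqChain}. We now show that the general case is different.

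\subsection{Systems with $n-1$ inputs}

Suppose that $\ran\BR$ is the hyperplane orthogonal to a vector $v$. For $P>0$, put
\[
f(P)=v'\AR P^{-1}v\ .
\]
If $P$ is a Lyapunov matrix of $K$ and $\chi=P^{-1}v$, then $f(P)=\chi'PM_K\chi<0$. We need a converse for two matrices. It follows from a theorem of Ameur \cite{Ameur} (see \cite[Corollary~2.2 and Section~2.6]{AmeurSurvey}), which we use in the following form. Let $|\cdot|_0$ and $|\cdot|_1$ be Euclidean norms on $\RR^n$, and let
\[
k(t,z)=\min\{|z_0|_0^2+t|z_1|_1^2\ :\ z_0+z_1=z\}\ .
\]
If $\theta>0$ and $k(t,y)\le\theta^2k(t,x)$ for all $t>0$, then there is a real matrix $T$ with $Tx=y$ whose operator norm is at most $\theta$ for both norms.

\begin{lemma}\label{LemShare}
Let $\ran\BR=v^\perp$ and let $P_0,P_1>0$. If $f<0$ on the segment from $P_0$ to $P_1$, then $P_0$ and $P_1$ are Lyapunov matrices of the same gain.
\end{lemma}

\begin{proof}
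Let $x=v-\AR'v$ and $y=v+\AR'v$. For $P$ on the segment,
\[
y'P^{-1}y-x'P^{-1}x=4f(P)<0\ .
\]
By compactness, there is $\theta\in(0,1)$ such that $y'P^{-1}y\le\theta^2x'P^{-1}x$ on the segment. For the norms $|z|_j^2=z'P_j^{-1}z$ we have $k(t,z)=z'(P_0+P_1/t)^{-1}z$. So Ameur's theorem applies and gives a matrix $T$.

Let $G=(T-I)(T+I)^{-1}$. From $Tx=y$ we get $Gv=\AR'v$. Hence $v'(G'-\AR)=0$, so that $G'=M_K$ for some gain $K$. For $z=(T+I)\zeta\ne0$ we have
\[
z'P_j^{-1}Gz=|T\zeta|_j^2-|\zeta|_j^2<0\ .
\]
Thus $P_j^{-1}M_K'+M_KP_j^{-1}<0$. Multiplying by $P_j$ on both sides gives the result.
\end{proof}

\subsection{The hardness result}

\begin{theorem}[Hardness]\label{ThHard}
Given rational matrices $\AR,\BR,P_\infty$ and a rational stabilizing gain $K_o$, it is strongly NP-hard to decide whether $K_o\in\KR_1$. This remains true when Assumption~\ref{Ass} holds and $p=n-1$.
\end{theorem}

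\begin{proof}
We reduce from the NP-complete independent set problem \cite{Karp}. The data are a graph with vertices $1,\dots,m$ and edge set $\mathcal E$, and an integer $k$ with $1\le k\le m$. We use the standard multi-affine formulation
\[
g(w)=\sum_jw_j-\sum_{\{j,l\}\in\mathcal E}w_jw_l-k+\frac12\ ,\qquad w\in[0,1]^m.
\]
At the indicator of an independent set of size $k$, we have $g=\frac12$. If there is no such set, then $g\le-\frac12$ on the cube. Indeed, the maximum of $g$ is attained at the indicator of a set, and deleting one endpoint of each edge inside this set leaves an independent set.

The idea is to choose $M_{K_o}$ so lightly damped that its Lyapunov matrices are almost diagonal. Their diagonal entries then play the role of $w$.

\medskip\noindent\emph{Step 1: the instance.} Let $n=2(m+3)$ and identify $\RR^n$ with $\CC^{m+3}$, with the scalar product $\re(x^*y)$. Hermitian matrices are then particular real symmetric matrices. Put
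\[
\eta=\frac1{100m^4}\ ,\qquad \delta=\frac{\eta^3}4\ ,\qquad \eps=10^{-5}\delta\ ,
\]
\[
\AR=\diag(-\eps+ij)_{j=1,\dots,m+3}\ ,\qquad K_o=0\ ,\qquad v=(1,1,1,0,\dots,0)'.
\]
The columns of $\BR$ are a basis of the real hyperplane $v^\perp$, with real coordinates in $\{0,\pm1\}$. Since $\AR$ has no real eigenvalue, it has no invariant real hyperplane. So $(\AR,\BR)$ is controllable.

Let $E$ be the real antisymmetric $m\times m$ matrix with $E_{jl}=1/(j-l)$ on the edges and $0$ elsewhere. Let $\one=(1,\dots,1)'$ and $\xi=(1,2,\dots,m)'$. Define
\[
S_0=\begin{bmatrix}1&1-i&0\\1+i&5&1-i\\0&1+i&1\end{bmatrix},\qquad
\Gamma=\eta^3\Big(k-\frac12\Big)\begin{bmatrix}0&0&-i\\0&0&0\\i&0&0\end{bmatrix},
\]
\[
C=\eta\begin{bmatrix}\one&0&\xi-i\eta\one\end{bmatrix},\qquad
P_\infty=\begin{bmatrix}S_0+\Gamma&C^*\\C&I+i\eta E\end{bmatrix}.
\]
All numerators and denominators are bounded by a polynomial in $m$. The eigenvalues of $S_0$ are $1$ and $3\pm2\sqrt2$. Also $\|E\|\le m$, $\|C\|\le1/50$ and $\|\Gamma\|\le10^{-6}$. It follows that $P_\infty\ge I/8$.

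\medskip\noindent\emph{Step 2: diagonal perturbations.} Let $D=\diag(d_1,\dots,d_{m+3})\ge0$. Put $w_j=1/(1+d_{j+3})$ and $W=\diag(w_1,\dots,w_m)$. The upper left $3\times3$ block of $(P_\infty+D)^{-1}$ is the inverse of the Schur complement
\[
S=S_0+\diag(d_1,d_2,d_3)+R\ ,\qquad R=\Gamma-C^*XC\ ,\qquad X=(W^{-1}+i\eta E)^{-1}.
\]
We have $\|X\|\le2$, so $\|R\|\le10^{-3}$. Moreover,
\[
X=W-i\eta WEW-\eta^2WEWEX\ ,\qquad
\one'WEW\xi=-\sum_{\{j,l\}\in\mathcal E}w_jw_l\ .
\]
Let $\sigma=\im S_{13}$. We insert these identities in $(C^*XC)_{13}=\eta^2\one'X(\xi-i\eta\one)$. Since $\|WEWEX\|\le2m^2$ and $|\one|\,|\xi-i\eta\one|\le2m^2$, we obtain
\begin{equation}\label{eqSigma}
|\sigma-\eta^3g(w)|\le4m^4\eta^4=\frac{\eta^3}{25}\ .
\end{equation}

Let $e=(1,1,1)'$. From the definitions of $\AR$ and $v$,
\[
f(P_\infty+D)=\im\big((S^{-1})_{12}+(S^{-1})_{23}+2(S^{-1})_{13}\big)-\eps\,e'S^{-1}e\ .
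\]
By Cramer's rule, this is
\begin{equation}\label{eqF}
f(P_\infty+D)=\frac{\Phi}{\det S}-\eps\,e'S^{-1}e\ ,
\end{equation}
where
\[
\Phi=\im(S_{13}S_{32}+S_{21}S_{13}+2S_{12}S_{23})-S_{11}\im S_{23}-S_{33}\im S_{12}-2S_{22}\im S_{13}\ .
\]
This expression equals $-2$ at $S=S_0$. As $\|R\|\le10^{-3}$, we can write
\begin{equation}\label{eqPhi}
\Phi=\Phi_0+\beta_1d_1+\beta_3d_3-2\sigma d_2\ ,\qquad
-3\le\Phi_0\le-1\ ,\quad \tfrac12\le\beta_1,\beta_3\le2\ ,
\end{equation}
where $\Phi_0$ is the value at $S_0+R$, $\beta_1=-\im S_{23}$ and $\beta_3=-\im S_{12}$.

Taking $D=0$ gives $f(P_\infty)<0$. By Lemma~\ref{LemShare} with $P_0=P_1=P_\infty$, the matrix $P_\infty$ is a control Lyapunov matrix. So Assumption~\ref{Ass} holds.

\medskip\noindent\emph{Step 3: an independent set gives a solution.} Let $J$ be an independent set of size $k$. For $L>0$, let
\[
P=\diag\Big(\frac\delta2,\ 1,\ \frac\delta2,\ \ell_1,\dots,\ell_m\Big),\qquad
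\ell_j=\begin{cases}1/L,&j\in J,\\ L,&j\notin J.\end{cases}
\]
Since $\AR^*P+P\AR=-2\eps P$, this is a Lyapunov matrix of $K_o$, and $f(P)<0$.

Apply Step~2 with $D=tP$, $t\ge0$. By \eqref{eqPhi} and $|\sigma|\le10^{-3}$,
\begin{equation}\label{eqYes}
\Phi\le-1+2t(\delta-\sigma)\le-1+t\ .
\end{equation}
We have $S\ge(t\delta/2)I$, hence $\adj S\ge(t\delta/2)^2I$. So \eqref{eqF} gives
\[
f(P_\infty+tP)\det S\le-1+t-\tfrac34\eps\delta^2t^2 .
\]
The right hand side is negative for $t\le1$ and for $t\ge t_*:=2/(\eps\delta^2)$, whatever $L$.

On $[1,t_*]$, the vector $w$ tends uniformly to the indicator of $J$ as $L\to\infty$. Fix $L$ so large that $g(w)\ge\frac13$ on this interval. Then $\sigma\ge\delta$ by \eqref{eqSigma}, and $\Phi\le-1$ by \eqref{eqYes}.

Thus $f(P_\infty+tP)<0$ for all $t\ge0$. By homogeneity, $f<0$ on the segment from $P_\infty$ to $P$. Lemma~\ref{LemShare} gives the intermediate gain, and $K_o\in\KR_1$.

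\medskip\noindent\emph{Step 4: otherwise there is no solution.} Suppose that there is no independent set of size $k$. By \eqref{eqSigma}, $\sigma\le-\delta$ for every $D$. Suppose also that $(P,K_1)$ solves \eqref{eqChain} with $N=1$. Here $P$ is a real positive definite matrix, not necessarily Hermitian. Each $P_\infty+tP$ is a Lyapunov matrix of $K_1$, so
\begin{equation}\label{eqNo}
f(P_\infty+tP)<0\qquad\text{for all }t\ge0\ .
\end{equation}

The group $U_\tau=\exp(\tau(\AR+\eps I))$ has period $2\pi$. As $P$ is a Lyapunov matrix of $K_o=0$, the matrix $e^{-2\eps\tau}U_\tau'PU_\tau$ is nonincreasing in $\tau$. Comparing with $\tau=0$ and $\tau=2\pi$, we get
\[
e^{-4\pi\eps}P\le U_\tau'PU_\tau\le e^{4\pi\eps}P\ ,\qquad 0\le\tau\le2\pi\ .
\]
The mean $\Delta$ of $U_\tau'PU_\tau$ over a period satisfies the same bounds. The frequencies are distinct positive integers, so only the terms $|x_j|^2$ of the quadratic form survive the averaging. Hence $\Delta$ is a positive diagonal matrix as in Step~2.

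The matrices $P_\infty+tP$ and $P_\infty+t\Delta$ are within a factor $e^{4\pi\eps}$ of each other, and both are at least $I/8$. Their inverses therefore differ in norm by at most $8(e^{4\pi\eps}-1)\le104\eps$. We also have $|v|\,|\AR^*v|\le6.5$ and $e'S^{-1}e\le24$. So \eqref{eqF}, with $D=t\Delta$, gives
\[
f(P_\infty+tP)\ge\frac\Phi{\det S}-700\eps\ .
\]
Choose $t$ such that $d_1+d_3+4\delta d_2=8$. Then \eqref{eqPhi} gives $\Phi\ge-3+4=1$. Moreover $S_{11}+S_{33}\le11$ and $S_{22}\le3/\delta$, so Hadamard's inequality gives $\det S\le S_{11}S_{22}S_{33}\le100/\delta$. Consequently
\[
f(P_\infty+tP)\ge\frac\delta{100}-700\eps>0\ ,
\]
which contradicts \eqref{eqNo}.

Hence $K_o\in\KR_1$ if and only if the graph has an independent set of size $k$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, every sufficient condition for the three inequalities which can be checked in polynomial time is therefore conservative. Likewise, an exact LMI reformulation computable in polynomial time would make LMI feasibility itself NP-hard.

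Note that Step~4 uses the intermediate gain only through \eqref{eqNo}. This inequality holds as soon as the quadratic forms of $P$ and $P_\infty$ decrease along the first order approximation under a common control law. So the problem remains hard if the intermediate control law is allowed to be nonlinear.

\section{Illustration on a chain of integrators}\label{SecLQ}

The limit of Theorem~\ref{ThPoles} is already met with ordinary LQ data. Consider $y^{(n)}=u$ with $n\ge3$, and the costs
\[
J_\lambda=\int_0^\infty\Big(u^2+\sum_{j=0}^{n-1}\binom nj\lambda^{2(n-j)}\big(y^{(j)}\big)^2\Big)dt\ ,\qquad\lambda\ge1\ .
\]
By the return difference identity, the optimal closed-loop polynomial has squared modulus $(\omega^2+\lambda^2)^n$ at $s=i\omega$. It is therefore $(s+\lambda)^n$.

Let $P_\infty$ and $K_\infty$ be the Riccati matrix and the optimal gain for $J_1$. Let $K_o$ be the optimal gain for $J_\lambda$. At $\omega=\sqrt\lambda$ we have
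\[
\phi_{K_\infty}(\omega)-\phi_{K_o}(\omega)
=n\Big(\arctan\sqrt\lambda-\arctan\frac1{\sqrt\lambda}\Big)
=n\arcsin\frac{\lambda-1}{\lambda+1}\ .
\]
Inequality \eqref{eqNec} holds at every frequency. With $N=p=1$, it shows that the three inequalities have no solution as soon as
\[
\lambda\ge\frac{1+\sin(\pi/n)}{1-\sin(\pi/n)}\ .
\]
This threshold is less than $14$ for $n=3$, equal to $3$ for $n=6$, and less than $2$ for $n=10$. With ten integrators, the test cannot certify a doubling of the bandwidth, although the linear law $u=K_o\chi$ solves the problem.

\section{Conclusion}

Under Assumption~\ref{Ass}, we have measured how far the matrix inequality approach to prescribed local behavior can go. With $N$ intermediate gains, exactly $\min\{n,(N+1)p\}$ poles can be made arbitrarily fast. With $2\lceil n/p\rceil-1$ intermediate gains, every stabilizing gain is accepted, and no smaller function of $\lceil n/p\rceil$ has this property. With a single intermediate gain, the test is NP-hard to decide.

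We have not determined the least sufficient number of gains for each individual pair. It always lies between $\lceil n/p\rceil-1$ and $2\lceil n/p\rceil-1$. The obstruction of Theorem~\ref{ThSharp} is specific to two inputs, and we do not know whether the factor two is needed for a fixed number $p\ge3$ of inputs and large $n$.

\end{document}
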